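\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pB}{\mathsf{B}}
\newcommand{\pC}{\mathsf{C}}
\newcommand{\pU}{\mathsf{U}}
\newcommand{\pV}{\mathsf{V}}
\newcommand{\pY}{\mathsf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the Order of the Worst-Case Rate Loss in Fully Connected Gaussian
Interference Networks with Strong Distributed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian network with $K\ge2$ transmitters and $M\ge2$ receivers.
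An independent Gaussian state of unbounded variance is added to each input and
is known only to that transmitter. The gains are real, with magnitudes in
$[1/B,B]$. For every such channel matrix and every power $P\ge16$, we determine
the rate loss caused by the states, in the worst case over message demands, up
to multiplicative and additive constants that depend only on $K$, $M$ and $B$.
The loss has order $(\log P)/\kappa$. Here $\kappa$ is the least size (degree
and logarithmic height) of an integer polynomial whose value at the
cross-ratios of the gains is nonzero and at most $P^{-1/2}$ in magnitude,
capped at $\frac12\log P$. For almost every two-user channel in which both
receivers decode both messages, the sum capacity is therefore
$\frac12\log P-\Theta(\sqrt{\log P})$. We prove a corresponding result for the
interference channel with $K\ge3$ private messages, for all cross gains and all
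direct gains outside a small outage set. At every large $P$, some three-user
interference channel loses a constant fraction of its sum capacity to the
states.
\end{abstract}

\section{Introduction}

An additive state that is known to the transmitter does not reduce the capacity
of a point-to-point Gaussian channel. This was shown by Costa \cite{Costa}, and
lattice strategies extend it to arbitrary states \cite{ESZ}. The problem is
harder when each transmitter knows only its own state. For the doubly dirty
multiple-access channel (MAC), Philosof, Zamir, Erez and Khisti \cite{PZEK}
showed that lattice strategies are within a constant of capacity however strong
the states are. Wang \cite{Wang} obtained a constant gap for $K$ users, and
Khina, Kochman and Erez \cite{KKE} treated multiple antennas. These schemes
move every state onto a lattice, chosen so that the lattices line up at the
single receiver.

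For the two-user interference channel (IC) without states, capacity is known to
within a constant \cite{ETW}. The symmetric IC with one common state is studied
in \cite{ZLC}. Ghasemi-Goojani and Behroozi \cite{GB} considered the additive
state-dependent Gaussian IC (ASD-GIC) with two independent strong states. They
viewed it as two doubly dirty MACs, designed a lattice scheme for each, and
obtained a constant gap for a range of symmetric channels. Their two schemes
use different lattice scalings. With two private messages this does no harm,
because the receivers can be served in turn. It leaves open what it costs to
remove the states at several receivers \emph{at the same time}, as is necessary
for common messages and for interference alignment. Lattices do not suffice for
this. If $\Lambda_1,\Lambda_2$ are full-rank lattices and both
$\Lambda_1+\Lambda_2$ and $\Lambda_1+\lambda\Lambda_2$ are discrete, then
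$\lambda$ is rational.

The arithmetic of the gains is known to matter in networks without states.
Interference alignment \cite{CJ} gives $K/2$ degrees of freedom for almost every
real channel \cite{MOMK}, while nonzero rational gains give fewer when $K\ge3$
\cite{EO}. Constant-gap results outside an outage set appear in \cite{NM}. In
additive combinatorics, Konyagin and {\L}aba \cite{KL} and Conlon and Lim
\cite{CL} showed that the least possible value of $|A+\lambda A|/|A|$, for
finite $A\subset\R$ and transcendental $\lambda$, is
$\exp(\Theta(\sqrt{\log|A|}))$. That theorem concerns exact sums, and its bound
is not linear in the block length, so it does not yield a converse for a noisy
channel.

In this work we find the order of the cost of simultaneous cancellation. We
assume that each state is known only to its own transmitter and that all gain
magnitudes lie in $[1/B,B]$. Let $L=\frac12\log P\ge2$, let $\lambda$ be the
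tuple of cross-ratios of the channel matrix $H$, and let $\kappa_\lambda(L)$ be
the least size of an integer polynomial $p$ with $0<|p(\lambda)|\le2^{-L}$,
capped at $L$. Our main result (Theorem~\ref{thm:main}) is that the worst-case
loss $\xi(H,P)$ over all message demands satisfies
\[
c\,\frac{L}{\kappa_\lambda(L)}-C\;\le\;\xi(H,P)\;\le\;C\,\frac{L}{\kappa_\lambda(L)},
\]
where $c,C>0$ depend only on $K$, $M$ and $B$. No matrix with such gains is
excluded. The upper bound holds for every demand pattern, including those whose
state-free capacity is unknown. The lower bound is attained when all receivers
decode all messages. For almost every $H$ the loss has order
$(\log P)^{d/(d+1)}$ with $d=(K-1)(M-1)$. In particular, for almost all gains,
the two doubly dirty MAC regions of the ASD-GIC cannot be achieved together to
within a constant. For $K\ge3$ private messages we determine in the same way
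the order of the distance from the sum capacity to $\frac K4\log P$, for all
cross gains and for direct gains outside a small outage set. We do not
determine the constant factors.

The converse rests on an entropy inequality for dilates by polynomial values,
whose constant does not depend on the block length. Its proof uses the fibring
inequality and the penalized minimization of Gowers, Green, Manners and Tao
\cite{GGMT}. The closest earlier use of these tools is Raghavan's proof of
polynomial entropy growth for iterated sums \cite{Rag}. The coding scheme
replaces the lattice by an intersection of randomly dilated Bohr sets. These
are almost periodic sets of the kind studied by Meyer \cite{Meyer}, and their
frequencies are monomials in the gains, as in \cite{CJ,MOMK,KL}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:outer} proves the
outer bounds. Section~\ref{sec:ach} gives the achievable regions and evaluates
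the gap, and Section~\ref{sec:concl} concludes. The two main lemmas are proved
in the appendices.

\section{Channel Model}\label{sec:model}

\subsection{Notations and Channel Model}

Bold letters are vectors of length $n$, logarithms are to base $2$, and
$[x]^+=\max(x,0)$. The network is
\begin{equation}
\bs Y_m=\sum_{k=1}^K h_{mk}(\bs X_k+\bs S_k)+\bs Z_m,\qquad m=1,\dots,M,
\label{eq:model}
\end{equation}
with $K,M\ge2$. The noises $\bs Z_m\sim\mathcal N(0,I)$ and the states
$\bs S_k\sim\mathcal N(0,QI)$ are independent. The real matrix $H=(h_{mk})$ is
known everywhere and satisfies $1/B\le|h_{mk}|\le B$ for some $B\ge2$. The
inputs satisfy $\mathbb E\|\bs X_k\|^2\le nP$, where $P\ge16$, and we put
$L=\frac12\log P$. The letters $c$ and $C$ denote positive constants that may
change from line to line and depend only on $K$, $M$ and $B$.

A \emph{demand pattern} is a nonempty finite family of independent uniform
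messages, each held by one transmitter and requested by a nonempty set of
receivers. Let $W_k$ collect the messages of transmitter $k$. The input
$\bs X_k$ is a function of $(W_k,\bs S_k)$. For $K=M=2$, (\ref{eq:model}) is
the ASD-GIC. The abstract of \cite{GB} describes the states as known at both
transmitters, but its encoders and its converse use only $\bs S_k$ at
transmitter $k$. We follow the latter reading.

Let $\cC_Q$ be the capacity region under the average error criterion. Thus
$\cC_0$ is the state-free region, and $\cC_\infty=\bigcap_Q\cC_Q$ is the region
for strong states. The \emph{worst-case loss} $\xi(H,P)$ is the infimum of all
$\gamma\ge0$ such that, for every demand pattern,
\[
(R_i)\in\cC_0\quad\Longrightarrow\quad([R_i-\gamma]^+)\in\cC_\infty .
\]
Two patterns have their own notation. In the \emph{compound} pattern each
transmitter has one message and every receiver requests all of them. Its sum
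capacity is $C^{\rm com}_Q$. In the \emph{private} pattern $M=K$ and receiver
$k$ requests only the message of transmitter $k$. Its sum capacity is
$C^{\rm pri}_Q$.

\subsection{Cross-Ratios and Small Values}

The \emph{cross-ratios} of $H$ are
\[
\lambda_{mk}=\frac{h_{mk}h_{11}}{h_{m1}h_{1k}} .
\]
They equal $1$ if $m=1$ or $k=1$. We write $\lambda$ for the tuple of the other
$(K-1)(M-1)$ of them. In the notation of \cite{GB},
$\lambda=(a_{12}a_{21})^{-1/2}$.

For the private pattern with $K\ge3$ we normalize only the interfering links.
There are unique $\alpha_m,\beta_k$ with $\beta_1=1$ such that the numbers
$\mu_{mk}=\alpha_mh_{mk}\beta_k$ satisfy
\[
\mu_{1k}=\mu_{m1}=\mu_{23}=1\qquad(m,k\ge2).
\]
These factors do not depend on the direct gains, and their magnitudes lie in
$[c,C]$. We write $\mu$ for the tuple of the other $K^2-3K+1$ off-diagonal
entries. For $K=3$, $\mu=h_{32}h_{21}h_{13}/(h_{31}h_{23}h_{12})$.

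A polynomial $p\in\Z[t_1,\dots,t_d]$ has \emph{size at most $s$}, for an
integer $s\ge1$, if its total degree is at most $s$ and the magnitudes of its
coefficients sum to at most $2^s$. For $\lambda\in\R^d$ and $\ell>0$, let
$s_\lambda(\ell)$ be the least size of a polynomial with
$0<|p(\lambda)|\le2^{-\ell}$, or $\infty$ if there is none. Define
\begin{equation}
\kappa_\lambda(\ell)=\min\{\ell,s_\lambda(\ell)\},\qquad
\Delta_\lambda(\ell)=\frac{\ell}{\kappa_\lambda(\ell)}\ge1 .
\label{eq:Delta}
\end{equation}
The function $s_\lambda$ is essentially the inverse of Mahler's order function
\cite{Mahler}. Replacing $p$ by $p^w$ shows that
\begin{equation}
\kappa_\lambda(w\ell)\le w\,\kappa_\lambda(\ell),\qquad w=1,2,\dots
\label{eq:power}
\end{equation}
If $\kappa_\lambda(L)<L$, we fix a polynomial $p$ that attains $s_\lambda(L)$
and put $Q_\lambda=P/p(\lambda)^2$. Otherwise we put $Q_\lambda=P$. The outer
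bounds hold from this state variance on.

\section{Outer Bound}\label{sec:outer}

We first set up some notation for entropies of sums. A \emph{pair}
$\pA=(\bs A,W)$ is a random vector in $\R^n$ with finite second moment,
together with side information $W$, such that $h(\pA):=h(\bs A|W)$ is finite.
For $t\ne0$ let $t\pA=(t\bs A,W)$. A sum of pairs is always formed from
\emph{independent copies}, and its side information consists of that of all the
terms. In particular, $\pA+\pA$ differs from $2\pA$. Put
\[
q(\pA;\pB)=h(\pA+\pB)-h(\pB).
\]
This is the mutual information between $\bs A$ and $\bs A+\bs B$ given the side
information. Hence $q\ge0$ and $q(t\pA;t\pB)=q(\pA;\pB)$. Data processing gives
$q(\pA;\pB+\pC)\le q(\pA;\pB)$. Since
$q(\pA+\pB;\pC)=q(\pA;\pB+\pC)+q(\pB;\pC)$, we obtain the standard inequalities
(see \cite{KM})
\begin{align}
q(\pA+\pB;\pC)&\le q(\pA;\pC)+q(\pB;\pC),\label{eq:subadd}\\
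q(\pA;\pC)&\le q(\pA;\pB)+q(\pB;\pC).\label{eq:tri}
\end{align}

The next lemma is the main tool of the converse. Its bound is linear in the
size $s$, although a polynomial of size $s$ may take about $s^{d+1}$ bits to
describe.

\begin{lem}\label{lem:poly}
Let $\lambda_1,\dots,\lambda_d$ be nonzero reals, and let $\pU$ be a pair with
$q(t\pU;\pU)\le\delta$ for all $t\in\{1,\lambda_1,\dots,\lambda_d\}$. If $p$
has size at most $s$ and $p(\lambda)\ne0$, then
\[
q(p(\lambda)\pU;\pU)\le36(d+3)\,s\,\delta .
\]
\end{lem}
\begin{IEEEproof}
See Appendix 1.
\end{IEEEproof}

Now fix a code. Let $\bs Z'_k\sim\mathcal N(0,I/(KB^2))$ be independent of each
other and of the messages and states, and put
\[
\bs U_k=\bs X_k+\bs S_k+\bs Z_k',\qquad \pU_k=(\bs U_k,W_k),\qquad
E=\frac n2\log Q .
\]
For each fixed $m$ we may realize $\bs Y_m$ as $\sum_kh_{mk}\bs U_k$ plus
independent Gaussian noise, because $\sum_kh_{mk}^2\le KB^2$.

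\begin{lem}\label{lem:state}
If $Q\ge P$, then
\begin{equation}
h(\bs Y_m)\le E+Cn,\qquad h(\pU_k)\ge E-nL-Cn. \label{eq:basic}
\end{equation}
If in addition $P/Q\le x^2\le1/P$, then
\begin{equation}
h(x\pU_k+\pU_k)\ge E-Cn. \label{eq:fill}
\end{equation}
\end{lem}
\begin{IEEEproof}
The bound on $h(\bs Y_m)$ follows from $\mathbb E\|\bs Y_m\|^2\le CnQ$. For the
other two, suppose that $\bs G\sim\mathcal N(0,vI)$ is independent of $W$ and
that $\mathbb E\|\bs V-\bs G\|^2\le nu$. Since
$h(\bs G|\bs V,W)\le\frac n2\log(2\pi eu)$,
\begin{equation}
h(\bs V|W)=h(\bs V|W,\bs G)+I(\bs G;\bs V|W)\ge h(\bs V|W,\bs G)+\frac n2\log\frac vu .
\label{eq:rd}
\end{equation}
We drop the index $k$. Take $\bs V=\bs U$, $\bs G=\bs S$ and $u=P+1$. As
$h(\bs U|W,\bs S)=h(\bs Z')\ge-Cn$, this proves (\ref{eq:basic}).

For (\ref{eq:fill}), mark an independent copy by a tilde. Apply (\ref{eq:rd})
to $\bs V=\bs U+x\tilde{\bs U}$ and $\bs G=\bs S$. We may take $u=Cx^2Q$,
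because $P\le x^2Q$. This gives
\[
h(x\pU+\pU)\ge h(\bs Z'+x\tilde{\bs U}\,|\,\tilde W)+\frac n2\log\frac1{x^2}-Cn .
\]
Apply (\ref{eq:rd}) again, to $\bs V=\bs Z'+x\tilde{\bs U}$ and
$\bs G=x\tilde{\bs S}$. Now we may take $u=C$, because $x^2P\le1$. So the
entropy on the right is at least $\frac n2\log(x^2Q)-Cn$, and (\ref{eq:fill})
follows.
\end{IEEEproof}

\begin{thm}\label{thm:outcom}
For every $Q\ge Q_\lambda$,
\[
C^{\rm com}_Q\le L-c\,\Delta_\lambda(L)+C .
\]
\end{thm}
\begin{IEEEproof}
Let $R$ be an achievable sum rate and let $n$ be large. By Fano's inequality
and (\ref{eq:basic}), for every $m$,
\begin{equation}
h\Big(\sum_kh_{mk}\pU_k\Big)\le h(\bs Y_m|W_1,\dots,W_K)\le E-nR+Cn .
\label{eq:fano}
\end{equation}
Removing terms from a sum does not increase its entropy. Together with
(\ref{eq:basic}), this gives, for $j\ne k$,
\[
0\le q(h_{mj}\pU_j;h_{mk}\pU_k)\le n\gamma,\qquad\gamma:=L-R+C .
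\]
If $\kappa_\lambda(L)=L$, the theorem follows from $\gamma\ge0$. Otherwise let
$x=p(\lambda)$, where $p$ is the polynomial that defines $Q_\lambda$. For every
$m$ and every $k\ge2$, (\ref{eq:tri}) and scale invariance give
\[
q(\lambda_{mk}\pU_1;\pU_1)\le q(h_{11}\pU_1;h_{1k}\pU_k)+q(h_{mk}\pU_k;h_{m1}\pU_1)\le2n\gamma .
\]
The case $m=1$ covers the multiplier $1$. Lemma~\ref{lem:poly} now yields
$q(x\pU_1;\pU_1)\le Cn\gamma\kappa_\lambda(L)$.

On the other hand, (\ref{eq:fano}) implies $h(\pU_1)\le E-nR+Cn$, so
(\ref{eq:fill}) gives $q(x\pU_1;\pU_1)\ge n(R-C)$. Therefore
$L-\gamma-C\le C\gamma\kappa_\lambda(L)$, and
$\gamma\ge c\Delta_\lambda(L)-C$.
\end{IEEEproof}

\begin{thm}\label{thm:outpri}
Let $M=K\ge3$. For every $Q\ge Q_\mu$,
\[
C^{\rm pri}_Q\le\frac K2L-c\,\Delta_\mu(L)+C .
\]
\end{thm}
\begin{IEEEproof}
Let $\pA_k$ be the vector $\bs U_k$ with no side information. For large $n$,
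Fano's inequality gives both
\[
nR_m\le h(\bs Y_m)-h\Big(\sum_{k\ne m}h_{mk}\pA_k\Big)+n
\quad\text{and}\quad
nR_k\le I(W_k;\bs U_k)+n=h(\pA_k)-h(\pU_k)+n .
\]
By (\ref{eq:basic}), there is then a constant $C_0$ with
\begin{equation}
h\Big(\sum_{k\ne m}h_{mk}\pA_k\Big)\le E-n(R_m-C_0),\qquad
h(h_{mk}\pA_k)\ge E-n(L-R_k+C_0). \label{eq:pri}
\end{equation}
Put $\gamma_{mk}=L+2C_0-R_m-R_k$. For distinct $j,k,m$, (\ref{eq:pri}) shows
that $0\le q(h_{mj}\pA_j;h_{mk}\pA_k)\le n\gamma_{mk}$. Hence each
$\gamma_{mk}$ with $m\ne k$ lies between $0$ and
\[
\gamma:=\sum_{m<k}\gamma_{mk}=(K-1)\Big(\frac K2L+KC_0-\sum_kR_k\Big).
\]
This settles the case $\kappa_\mu(L)=L$.

Otherwise put $\pV_k=\beta_k^{-1}\pA_k$, so that
$q(\mu_{mj}\pV_j;\mu_{mk}\pV_k)\le n\gamma$ for distinct $j,k,m$. Receiver $2$
gives $q(\pV_1;\pV_3)\le n\gamma$ and $q(\pV_3;\pV_1)\le n\gamma$. Receiver $1$
gives $q(\pV_3;\pV_k)\le n\gamma$ for $k\notin\{1,3\}$. By (\ref{eq:tri}),
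$q(\pV_1;\pV_k)\le2n\gamma$ for all $k$, including $k=1$. For $m\ge2$ and
$k\notin\{1,m\}$ it follows that
\[
q(\mu_{mk}\pV_1;\pV_1)\le q(\pV_1;\pV_k)+q(\mu_{mk}\pV_k;\pV_1)\le3n\gamma .
\]
Let $x=p(\mu)$, where $p$ defines $Q_\mu$. Lemma~\ref{lem:poly} gives
$q(x\pA_1;\pA_1)\le Cn\gamma\kappa_\mu(L)$.

Conditioning reduces entropy, so (\ref{eq:fill}) also holds for $\pA_1$. With
(\ref{eq:pri}) for $m=2$, it gives $q(x\pA_1;\pA_1)\ge n(R_2-C)$. Finally,
\[
2R_2=L+2C_0-\gamma_{12}-\gamma_{23}+\gamma_{13}\ge L-\gamma .
\]
Thus $L-\gamma-C\le C\gamma\kappa_\mu(L)$, and $\gamma\ge c\Delta_\mu(L)-C$.
\end{IEEEproof}

\section{Achievable Rate-Regions}\label{sec:ach}

\subsection{Simultaneous Alignment}

A \emph{cell} is an interval $[i,i+1)$ with $i\in\Z$. A set of reals is
\emph{$A$-dense} if it meets every closed interval of length $A$. It is
\emph{$(A,\Gamma)$-sparse} if its intersection with any interval of length $A$
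meets at most $2^\Gamma$ cells. For $A\ge1$, the parameter $\Gamma$ grows by at
most a constant if we dilate the set by a factor of magnitude in $[c,C]$, or
add to it an interval of length at most $C$.

The lattice $A\Z$ is $A$-dense, and its integer combinations are sparse. The
following set plays the same role for combinations with real coefficients.

\begin{lem}\label{lem:set}
Let $\lambda_1,\dots,\lambda_d$ be nonzero reals of magnitude at most $B_0$,
where $B_0\ge2$, and let $L\ge1$ be any real number. There is a closed,
symmetric, $2^L$-dense set $\cA\subset\R$ such that
\[
\cD=\Big\{\sum_{k=1}^Kt_ka_k:\ t_k\in\{0,1,\lambda_1,\dots,\lambda_d\},\ a_k\in\cA\Big\}
\]
is $(2^L,C\Delta_\lambda(L))$-sparse. Here $C$ depends only on $d$, $K$ and
$B_0$.
\end{lem}
\begin{IEEEproof}
See Appendix 2.
\end{IEEEproof}

\subsection{Arbitrary Demands}

\begin{thm}\label{thm:achall}
For every demand pattern and every $Q$, if $(R_i)\in\cC_0$, then
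$([R_i-C\Delta_\lambda(L)]^+)\in\cC_Q$.
\end{thm}
\begin{IEEEproof}
Write $\Delta=\Delta_\lambda(L)$ and take $\cA,\cD$ from Lemma~\ref{lem:set}.
The sets $\cA_k=B^{-2}(h_{11}/h_{1k})\cA$ are $\sqrt P$-dense. Moreover
\[
\sum_kh_{mk}\cA_k=B^{-2}h_{m1}\sum_k\lambda_{mk}\cA\subset B^{-2}h_{m1}\cD,
\]
so this sum is $(\sqrt P,C\Delta)$-sparse for every $m$.

Take a code of length $n$ for the state-free network, with codewords $\bs V_k$.
Transmitter $k$ rounds each coordinate of $\bs S_k-\bs V_k$ down to a point of
$\cA_k$, calls the result $\bs A_k$, and sends
\[
\bs X_k=\bs V_k+\bs A_k-\bs S_k .
\]
Each coordinate of $\bs X_k$ has magnitude at most $\sqrt P$. Receiver $m$ sees
\[
\bs Y_m=\bs O+\bs Z_m+\bs D,\qquad \bs O=\sum_kh_{mk}\bs V_k,\quad \bs D=\sum_kh_{mk}\bs A_k .
\]

The integer vector $\lfloor(\bs O+\bs Z_m)/\sqrt P\rfloor$ has second moment at
most $Cn$, and hence entropy at most $Cn$. Given this vector and $\bs Y_m$,
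each coordinate of $\bs D$ lies in a known interval of length $\sqrt P$. By
sparsity,
\begin{equation}
H(\lfloor\bs D\rfloor\,|\,\bs Y_m)\le Cn\Delta . \label{eq:list}
\end{equation}

Put $\bs Y'=\bs Y_m-\lfloor\bs D\rfloor$. Let $\bs Y^0=\bs O+\bs Z^0$ be a
state-free output with fresh noise $\bs Z^0$. The vector
$\bs D-\lfloor\bs D\rfloor$ lies in $[0,1)^n$ and is independent of the noises,
so $\mathbb E\|\bs Y^0-\bs Y'\|^2\le3n$. For any single message $W$, therefore,
\[
I(W;\bs Y^0|\bs Y')\le h(\bs Y^0-\bs Y')-h(\bs Z^0)\le\frac n2\log3 .
\]
Combining this with (\ref{eq:list}),
\[
I(W;\bs Y_m)\ge I(W;\bs Y')-Cn\Delta\ge I(W;\bs Y^0)-Cn\Delta .
\]
If $W$ has rate $R_i$ and receiver $m$ requests it, then
$I(W;\bs Y^0)\ge nR_i-o(n)$ by Fano's inequality.

Repeated use of this block scheme is a memoryless network whose input letters
are the messages of the original code. Give each message an independent random
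outer codebook with i.i.d.\ uniform letters. Let each receiver decode each
requested message separately, treating the others as noise. This achieves
$\min_mI(W;\bs Y_m)/n$ for every message $W$, where the minimum is over the
receivers that request it.
\end{IEEEproof}

\subsection{Private Messages}

For private messages only the interfering links have to be aligned, and the
relevant tuple is $\mu$.

\begin{thm}\label{thm:achpri}
Let $M=K\ge3$. Fix the cross gains, the power $P$ and $\epsilon\in(0,1)$. For
each $m$ there is a set of Lebesgue measure at most $\epsilon$ with the
following property. If each $h_{mm}$ lies outside its set, then for every
$Q\ge0$ all users can simultaneously achieve the rate
\[
\Big[\frac L2-C\Delta_\mu(L)-\log\frac1\epsilon\Big]^+ .
\]
\end{thm}
\begin{IEEEproof}
Write $\Delta=\Delta_\mu(L)$, $A=2^{L/2}$ and $T=\lceil A\rceil$. By
(\ref{eq:power}), $\Delta_\mu(L/2)\le\Delta$. Lemma~\ref{lem:set}, applied to
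$\mu$ and $L/2$, gives an $A$-dense set $\cA$ for which $\cD$ is
$(A,C\Delta)$-sparse. Note that $\cA-\cA\subset\cD$.

\emph{The outage set.} Let $g_m=\alpha_mh_{mm}\beta_m$, and let $G\ge1$ be a
constant that bounds $|g_m|$. Put $\cD^+=\cD+[-G-1,G+1]$ and
\[
\nu(g)=\#\{z\in\Z\cap[A,5A^2]:\ z\in\cD^+,\ gz\in\cD^+\}.
\]
At most $A2^{C\Delta}$ integers $z\in[A,5A^2]$ lie in $\cD^+$. For each of
them, sparsity shows that $\{g\in[-G,G]:gz\in\cD^+\}$ has measure at most
$2^{C\Delta}/A$. Hence $\int_{-G}^G\nu(g)\,dg\le2^{C\Delta}$. By Markov's
inequality, $\nu(g_m)\le2^{C\Delta}/\epsilon$ unless $h_{mm}$ lies in a set of
measure at most $\epsilon$. We assume this bound for all $m$.

\emph{Encoding.} Fix a constant $\rho>0$ with $5\rho|\beta_m|\le1$ for all $m$.
Consider one channel use of transmitter $m$, and write
$S_m=\rho\beta_m\tau$. For $i=1,\dots,T$, let $u^{(i)}$ be the least point of
$\cA$ in $[\tau+2iA,\tau+(2i+1)A]$. The transmitter can make
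$X_m+S_m=\rho\beta_mu^{(i)}$ for any $i$, with $|X_m|\le A^2=\sqrt P$. Rounding
down to $\cA$, write
\[
g_mu^{(i)}=a^{(i)}+v^{(i)},\qquad a^{(i)}\in\cA,\quad v^{(i)}\in[0,A].
\]
We call $\lfloor v^{(i)}\rfloor\in\{0,\dots,T\}$ the \emph{label} of $i$. If
$i>i'$ have the same label, then $z=\lceil u^{(i)}-u^{(i')}\rceil$ is counted
by $\nu(g_m)$. For fixed $i'$, different $i$ give different $z$. So, whatever
the state, at least $T/(\nu(g_m)+1)$ different labels are available.

Identify the labels with $\Z_{T+1}$, and let the input letter $\omega_m$ be
uniform on this group. Given an ordering $e_1,e_2,\dots$ of $\Z_{T+1}$, let
$J_m$ be the first index for which the label $\omega_m+e_{J_m}$ is available.
The transmitter uses the first point $u_m$ that has this label. A uniformly
random ordering first meets a set of $l$ elements at expected position
$(T+2)/(l+1)$. We can therefore fix an ordering with
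$\mathbb EJ_m\le3(\nu(g_m)+1)$. Then
\[
H(J_m)\le\log(e\,\mathbb EJ_m)\le C\Delta+\log\frac1\epsilon .
\]

\emph{Decoding.} With $g_mu_m=a_m+v_m$ as above, receiver $m$ computes
\[
\frac{\alpha_m}{\rho}Y_m=v_m+\Big(a_m+\sum_{k\ne m}\mu_{mk}u_k\Big)+Z''_m,
\qquad Z_m''=\frac{\alpha_m}{\rho}Z_m .
\]
The bracket lies in $\cD$, and $v_m\in[0,A]$. Given $Y_m$ and
$\lfloor Z''_m\rfloor$, the label therefore has at most $2^{C\Delta}$ possible
values. The label and $J_m$ determine $\omega_m$. Since
$H(\lfloor Z_m''\rfloor)\le C$,
\[
I(\omega_m;Y_m)\ge\log(T+1)-C\Delta-\log\frac1\epsilon .
\]
Independent random codebooks with i.i.d.\ uniform letters achieve these rates
simultaneously.
\end{IEEEproof}

\subsection{Calculating the Gap}

We now compare the inner and outer bounds.

\begin{thm}\label{thm:main}
There are $c,C>0$, depending only on $K$, $M$ and $B$, such that for every real
$H$ with $1/B\le|h_{mk}|\le B$ and every $P\ge16$,
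\begin{align}
c\,\Delta_\lambda(L)-C&\le\xi(H,P)\le C\Delta_\lambda(L),\label{eq:m1}\\
c\,\Delta_\lambda(L)-C&\le\tfrac12\log P-C^{\rm com}_\infty\le C\Delta_\lambda(L).\label{eq:m2}
\end{align}
If $M=K\ge3$ and $\epsilon\in(0,1)$, then also
\begin{equation}
c\,\Delta_\mu(L)-C\le\tfrac K4\log P-C^{\rm pri}_\infty\le C\Delta_\mu(L)+K\log\tfrac1\epsilon ,
\label{eq:m3}
\end{equation}
where the upper bound requires the direct gains to avoid the outage sets of
Theorem~\ref{thm:achpri}.
\end{thm}
\begin{IEEEproof}
Without states, transmitter $1$ can send a message to all receivers at rate
$L-\log B$, while the other messages have rate zero. Theorems~\ref{thm:outcom}
and \ref{thm:achall} then give (\ref{eq:m1}) and (\ref{eq:m2}).
Theorems~\ref{thm:outpri} and \ref{thm:achpri} give (\ref{eq:m3}).
\end{IEEEproof}

To evaluate $\Delta_\lambda$ for typical gains we use the following theorem,
due to Nesterenko \cite{Nes} for $d=1$ and to Mikhailov \cite{Mik} in general.
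For Lebesgue-almost every $\lambda\in\R^d$ there is $c_\lambda>0$ such that
every nonzero $p\in\Z[t_1,\dots,t_d]$ satisfies
\begin{equation}
\ln|p(\lambda)|\ge-c_\lambda\,(\deg p+\ln\|p\|_\infty)^{d+1},
\label{eq:type}
\end{equation}
where $\|p\|_\infty$ is the largest magnitude of a coefficient.

\begin{cor}\label{cor:generic}
If $\mathbb Q(\lambda)$ has transcendence degree $r\ge1$, then
$\xi(H,P)\ge c(\log P)^{r/(r+1)}-C$. For almost every $H$, as $P\to\infty$,
\[
\xi(H,P)=\Theta\big((\log P)^{\frac d{d+1}}\big),\qquad
C^{\rm com}_\infty=\tfrac12\log P-\Theta\big((\log P)^{\frac d{d+1}}\big),
\]
with $d=(K-1)(M-1)$. If $M=K\ge3$, then for almost all cross gains and, given
these, almost all direct gains,
\[
C^{\rm pri}_\infty=\tfrac K4\log P-\Theta\big((\log P)^{\frac{d'}{d'+1}}\big),\qquad d'=K^2-3K+1 .
\]
The constants in $\Theta$ may depend on $H$.
\end{cor}
\begin{IEEEproof}
Choose $r$ algebraically independent entries of $\lambda$. Consider the
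polynomials in them with degree less than $j$ in each variable and coefficients
in $\{0,\dots,2^j-1\}$. These take $2^{j^{r+1}}$ distinct values in an interval
of length $2^{Cj}$. So some difference of two of them, which has size at most
$Cj$, has a nonzero value of magnitude at most $2^{Cj-j^{r+1}}$. Hence
$\kappa_\lambda(L)\le CL^{1/(r+1)}$, which proves the first claim.

For almost every $H$ we have $r=d$, and (\ref{eq:type}) gives
$\kappa_\lambda(L)=\Omega(L^{1/(d+1)})$. The same argument applies to $\mu$. In
(\ref{eq:m3}), take $\epsilon=L^{-2}$ for integer $L$. By the Borel--Cantelli
lemma, almost all direct gains avoid the outage sets for all large integers
$L$. Monotonicity of capacity in $P$ covers the other values of $L$.
\end{IEEEproof}

For almost every $H$, (\ref{eq:type}) also gives $Q_\lambda\le P^{O(1)}$. The
loss is thus present already when the state power is polynomial in $P$. For
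special gains the loss is much larger.

\begin{cor}\label{cor:fraction}
There are absolute constants $c,C>0$ such that the following holds for every
$P\ge16$, with gains in $[1,2]$ that depend on $P$.
\begin{enumerate}
\item Some two-user channel has $C^{\rm com}_0\ge\frac12\log P$ and
$C^{\rm com}_Q\le(\frac12-c)\log P+C$ for all $Q\ge P^2$.
\item Some three-user channel has $C^{\rm pri}_0\ge\frac34\log P-C$ and
$C^{\rm pri}_Q\le(\frac34-c)\log P+C$ for all $Q\ge P^2$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
For the first claim, let $h_{22}=1+P^{-1/2}$ and let the other gains be $1$.
The polynomial $t-1$ shows that $\kappa_\lambda(L)=1$, with $Q_\lambda=P^2$.
Apply Theorem~\ref{thm:outcom}.

For the second, start with all cross gains equal to $1$, so that $\mu=1$ and
$\Delta_\mu(L)=1$. Theorem~\ref{thm:achpri}, with $Q=0$ and
$\epsilon=\frac12$, provides direct gains in $[1,2]$ and a scheme with sum rate
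$\frac32L-C$. Now change $h_{32}$ to $1+P^{-1/2}$ and keep the scheme. As
$|X_2|\le\sqrt P$, this changes $Y_3$ by at most $1$. We absorb the change into
$Z_3''$. The analysis used only $H(\lfloor Z_3''\rfloor)\le C$, so the
state-free sum rate remains $\frac32L-C$. The new channel has
$\mu=1+P^{-1/2}$, and Theorem~\ref{thm:outpri} applies with $\kappa_\mu(L)=1$
and $Q_\mu=P^2$.
\end{IEEEproof}

Other values of $\Delta_\lambda$ can be read off from (\ref{eq:Delta}). There
are finitely many polynomials of each size, so $\Delta_\lambda(L)=o(L)$ for
every fixed $\lambda$. No better bound holds for all $\lambda$. To see this,
take $\lambda=1+\sum_i2^{-k_i}$ with increasing positive integers $k_i$. The
polynomial $2^{k_i}t-\lfloor2^{k_i}\lambda\rfloor$ gives
$\Delta_\lambda(L)\ge L/(k_i+2)$ at $L=k_{i+1}-k_i-1$, and $k_{i+1}$ may be
arbitrarily large. At the other extreme, for algebraic $\lambda$ Liouville's
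inequality bounds the nonzero values of size $s$ below by $2^{-O(s)}$, so
$\Delta_\lambda$ is bounded. Table~\ref{tab:gap} collects the two-user cases.

\begin{table}[h]
\centering
\caption{The worst-case loss for two transmitters and two receivers.}
\label{tab:gap}
\begin{tabular}{|l|l|}
\hline
Cross-ratio $\lambda$ & Loss $\xi$ as $P\to\infty$\\
\hline
algebraic & $O(1)$\\
almost every real number & $\Theta(\sqrt{\log P})$\\
any transcendental number & $\Omega(\sqrt{\log P})$ and $o(\log P)$\\
a suitable Liouville number & above any given $o(\log P)$ function along a sequence of powers\\
$1+P^{-1/2}$ & $\Theta(\log P)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For fully connected real Gaussian networks with gain magnitudes in $[1/B,B]$,
we determined the order of the worst-case rate loss caused by strong, locally
known states. It is $L/\kappa_\lambda(L)$, uniformly in the gains and the
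power. Thus the only obstruction to cancelling the states at all receivers at
once is a small nonzero value of a simple integer polynomial at the
cross-ratios. The leading constants remain open, as do networks whose link
strengths scale with different powers of $P$.

\section*{Appendix 1: Proof of Lemma~\ref{lem:poly}}

We may assume $\delta>0$. Let
$(t_0,\dots,t_{d+2})=(1,1,-1,\lambda_1,\dots,\lambda_d)$. For a pair $\pA$,
define
\[
T\pA=\sum_{i=0}^{d+2}t_i\pA,\qquad\Phi(\pA)=h(T\pA)-h(\pA)\ge0 .
\]
Note that $\Phi(t\pA)=\Phi(\pA)$ for $t\ne0$. All entropies and informations
below are conditioned on the side information of all the copies involved.

For three independent copies of $\pU$,
\[
q(-\pU;\pU)=I(\bs U_1;\bs U_1-\bs U_2)\le I(\bs U_1;\bs U_1+\bs U_3,\bs U_2+\bs U_3)
\le2h(\pU+\pU)-2h(\pU)\le2\delta .
\]
By (\ref{eq:subadd}), $\Phi(\pU)\le\phi:=(d+3)\delta$.

\emph{Step 1: the fibring inequality} \cite{GGMT}. For independent pairs
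$\pA,\pB$, let $\mathsf F$ be the vector $\bs A$ with the side information of
both pairs and, in addition, $\bs A+\bs B$. By the chain rule,
\begin{equation}
h(\pA)+h(\pB)=h(\pA+\pB)+h(\mathsf F). \label{eq:chain}
\end{equation}
In the same way, with independent copies $\bs A_i,\bs B_i$,
\[
h(T\pA)+h(T\pB)=h(T(\pA+\pB))+h\Big(\sum_it_i\bs A_i\,\Big|\sum_it_i(\bs A_i+\bs B_i)\Big).
\]
Conditioning on every $\bs A_i+\bs B_i$ shows that the last term is at least
$h(T\mathsf F)$. Subtracting (\ref{eq:chain}) gives
\begin{equation}
\Phi(\pA+\pB)+\Phi(\mathsf F)\le\Phi(\pA)+\Phi(\pB). \label{eq:fib}
\end{equation}

\emph{Step 2: choice of side information.} Put $J=3s+1$ and
$\varepsilon=\phi(d+3)^{-J}$. A \emph{refinement} of $\pU$ is a pair obtained
from it by adding a random vector to its side information. On refinements
$\pY$, consider the nonnegative functional
\[
\Psi(\pY)=\Phi(\pY)+\frac{h(\pU)-h(\pY)}J .
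\]
Since $\Psi(\pU)\le\phi$, we can fix a refinement $\pY$ with
$\Psi(\pY)\le\min\{\phi,\inf\Psi+\varepsilon\}$. Then
\begin{equation}
\Phi(\pY)\le\phi,\qquad h(\pU)-h(\pY)\le J\phi . \label{eq:cost}
\end{equation}

Let $t\ne0$, let $\pB$ be any pair, and apply Step 1 with $\pA=t\pY$. The pair
$t^{-1}\mathsf F$ is a refinement of $\pU$. By (\ref{eq:chain}), its entropy is
$h(\pY)-q(t\pY;\pB)$. Near-minimality of $\pY$ therefore gives
$\Phi(\mathsf F)\ge\Phi(\pY)-q(t\pY;\pB)/J-\varepsilon$. With (\ref{eq:fib}),
\begin{equation}
\Phi(t\pY+\pB)\le\Phi(\pB)+\frac{h(t\pY+\pB)-h(\pB)}J+\varepsilon .
\label{eq:step}
\end{equation}

\emph{Step 3: growth of iterated sums.} Let $G_j=h(T^j\pY)-h(\pY)$. The pair
$T^j\pY$ is a sum of $(d+3)^j$ independent dilates of $\pY$, one for each word
of length $j$ in the letters $t_0,\dots,t_{d+2}$. One of the terms is $\pY$
itself. Start from it, add the others one at a time, and sum (\ref{eq:step}).
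For $j\le J$ this gives
\[
G_{j+1}-G_j=\Phi(T^j\pY)\le\Phi(\pY)+\frac{G_j}J+(d+3)^j\varepsilon\le2\phi+\frac{G_j}J .
\]
Since $G_0=0$,
\begin{equation}
G_J\le2J\phi\big((1+1/J)^J-1\big)\le4J\phi . \label{eq:growth}
\end{equation}

\emph{Step 4: the polynomial.} Let $N=2^s$, and let $\Sigma_i$ be the sum of
$i$ independent copies of $\pY$. The numbers
$q(\pY;\Sigma_i)=h(\Sigma_{i+1})-h(\Sigma_i)$ are nonincreasing in $i$. Also
$T^J\pY$ contains at least $2^J\ge N+1$ copies of $\pY$. Hence
\begin{equation}
q(\pY;\Sigma_N)\le\frac{h(\Sigma_{N+1})-h(\pY)}N\le\frac{G_J}N . \label{eq:cheap}
\end{equation}

Write $x=p(\lambda)=c_1+\dots+c_l$ with $l\le N$, where each $c_i$ is plus or
minus a monomial of degree at most $s$. Such a signed monomial can be spelled
with at most $s+1$ letters and then padded with $t_0$ and $t_1$. So it is
represented by at least $2^{J-s-1}=N^2$ words of length $J$. We can therefore
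assign $N$ words to each $c_i$, with no word used twice. The vector of $T^J\pY$
then has the form
\[
\bs V=\bs V_0+\sum_{i=1}^lc_i\bs V_i ,
\]
where $\bs V_0,\dots,\bs V_l$ are independent and $\bs V_1,\dots,\bs V_l$ are
copies of $\Sigma_N$.

Let $\bs U$ be the vector of one more copy of $\pY$. Then
$x\bs U+\bs V=\bs V_0+\sum_ic_i(\bs U+\bs V_i)$, and the vectors
$\bs U+\bs V_i$ are independent given $\bs U$. By data processing and
(\ref{eq:cheap}),
\[
q(x\pY;T^J\pY)\le I\big(\bs U;(\bs U+\bs V_i)_{1\le i\le l}\big)
\le\sum_{i=1}^lI(\bs U;\bs U+\bs V_i)\le G_J .
\]
It follows that $h(x\pY+\pY)\le h(x\pY+T^J\pY)\le h(\pY)+2G_J$.

Finally, remove the added side information of the two copies in $x\pY+\pY$. By
data processing, this raises the entropy by at most $2(h(\pU)-h(\pY))$. Using
(\ref{eq:cost}) and (\ref{eq:growth}),
\[
q(x\pU;\pU)\le2G_J+h(\pU)-h(\pY)\le9J\phi\le36(d+3)s\delta .
\]
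This proves the lemma.

\section*{Appendix 2: Proof of Lemma~\ref{lem:set}}

In this appendix, constants depend only on $d$, $K$ and $B_0$. We write
$\Delta=\Delta_\lambda(L)$, and $|\cdot|$ applied to a set is its Lebesgue
measure. The plan is to find a Bohr set that grows little under sums and under
multiplication by the $\lambda_i$, and then to intersect random dilates of it
until its density is about $2^{-L}$.

\emph{Step 1: covering numbers.} Let $N(\cE)$ be the least number of translates
of $\cE$ that cover $\R$. It is unchanged by dilation. Write
$\cE^{[2]}=\cE+\cE$ and $\cE^{[3]}=\cE+\cE+\cE$. Let $\cE$ and finitely many
$\cE_i$ be closed symmetric neighborhoods of $0$ with finite covering numbers,
and let $I=[-v,v]$ with $v>0$. We need three inequalities, which are variants
of Ruzsa's covering argument \cite{TV}:
\begin{align}
|\cE\cap I|&\le2|I|\,N(\cE+I)/N(\cE^{[3]}),\label{eq:c1}\\
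N(\cE^{[2]}+I^{[2]})&\le N(\cE)\,|\cE^{[2]}\cap I^{[2]}|/|I|,\label{eq:c2}\\
N\Big(\bigcap_i\cE_i^{[2]}\Big)&\le\prod_iN(\cE_i).\label{eq:c3}
\end{align}

For (\ref{eq:c1}), take a maximal $X\subset I$ such that the sets
$x+(\cE\cap I)$, $x\in X$, are disjoint. Then $\#X\le2|I|/|\cE\cap I|$ and
$I\subset X+\cE^{[2]}$. So $\cE+I\subset X+\cE^{[3]}$, and
$N(\cE^{[3]})\le\#X\cdot N(\cE+I)$.

For (\ref{eq:c2}), let $X\subset\R$ be such that the sets $x+\cE+I$ are
disjoint. A translate of $\cE$ meets at most one of the intervals $x+I$, and it
meets it in measure at most $|\cE^{[2]}\cap I^{[2]}|$. Hence
$\#X\cdot|I|\le N(\cE)|\cE^{[2]}\cap I^{[2]}|$. If $X$ is maximal, then
$X+\cE^{[2]}+I^{[2]}=\R$.

For (\ref{eq:c3}), superimpose the coverings. If
$z\in\bigcap_i(y_i+\cE_i)$, then this intersection lies in
$z+\bigcap_i\cE_i^{[2]}$.

\emph{Step 2: Bohr sets.} Let $\langle u\rangle$ be the distance from $u$ to
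$\Z$, and write $\lambda^a=\prod_i\lambda_i^{a_i}$. For $j\ge1$ define
\[
\cB_j=\big\{u\in\R:\ \langle\lambda^au\rangle\le2^{-j}\text{ for all }a\in\{0,\dots,j\}^d\big\}.
\]
These sets are closed, symmetric and decreasing in $j$. They satisfy
$\cB_{j+1}^{[2]}\subset\cB_j$ and $\lambda_i\cB_{j+1}\subset\cB_j$. The
condition with $a=0$ gives $N(\cB_j)\ge2^{j-1}$. Applying (\ref{eq:c3}) to
periodic sets shows that $N(\cB_j)$ is finite.

If $\langle y\rangle$ and $\langle2^jy\rangle$ are both at most $2^{-j-1}$,
then $\langle y\rangle\le2^{-2j-1}$. Also, every $a\in\{0,\dots,2j\}^d$ equals
$je+a'$ for some $e\in\{0,1\}^d$ and $a'\in\{0,\dots,j\}^d$. Therefore
$\cB_{2j}$ contains the intersection of the sets $v^{-1}\cB_{j+1}$ over
$v=2^{je_0}\lambda^{je}$ with $(e_0,e)\in\{0,1\}^{d+1}$. By (\ref{eq:c3}),
\begin{equation}
\log N(\cB_{2j})\le2^{d+1}\log N(\cB_{j+2}). \label{eq:doubling}
\end{equation}

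\emph{Step 3: absence of small values makes $\cB_j$ dense.} We claim that, for
$\ell>0$,
\begin{equation}
(3d+8)j<\kappa_\lambda(\ell)\quad\Longrightarrow\quad\cB_j+[-2^\ell,2^\ell]=\R .
\label{eq:kron}
\end{equation}
The argument adapts the classical analytic proof of Kronecker's theorem. Put
$D=(j+1)^d\le2^{dj}$, $R=2^{(2d+8)j}$ and
\[
f(u)=\prod_{a\in\{0,\dots,j\}^d}\cos^{2R}(\pi\lambda^au).
\]
Expanding the product writes $f$ as a sum of terms $e^{2\pi\mathrm ip(\lambda)u}$
with nonnegative coefficients, where each $p$ has size at most $(3d+8)j$. The
coefficient of $p=0$ is at least $(2R+1)^{-D}$. By the hypothesis, each
$p(\lambda)$ is either zero or larger than $2^{-\ell}$ in magnitude.

We use Selberg's minorant (see \cite{Mont})
\[
w(u)=\frac{\sin^2\pi u}{\pi^2u^2(1-u^2)} .
\]
It satisfies $w\le\mathbf 1_{[-1,1]}$ and $\int w=1$, and its Fourier transform
vanishes outside $[-1,1]$. Since $f\ge0$, for every $y\in\R$,
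\[
2\max_{|u|\le1}f(y+2^\ell u)\ge\int f(y+2^\ell u)w(u)\,du\ge(2R+1)^{-D}.
\]
Outside $\cB_j$ we have $f\le\exp(-R4^{-j})<\frac12(2R+1)^{-D}$. So the maximum
is attained at a point of $\cB_j$, which proves (\ref{eq:kron}).

\emph{Step 4: choice of a Bohr set and a resolution.} Let
$J=2\lfloor c_0\kappa_\lambda(L)\rfloor$, where $c_0>0$ is a small constant. If
$J$ is below any given constant, then $\Delta\ge cL$ and $\cA=\R$ satisfies the
lemma. So we assume that $J$ exceeds a sufficiently large constant. Then
$L/J\le C\Delta$.

By (\ref{eq:power}), $\kappa_\lambda(L/8)\ge\kappa_\lambda(L)/8$. Also
$J\le2c_0L$. For small $c_0$, (\ref{eq:kron}) and the bound
$|\lambda^a|\le B_0^{dJ}$ therefore give
\begin{equation}
\cB_J+[-2^{L/8},2^{L/8}]=\R,\qquad[-2^{-L/8},2^{-L/8}]\subset\cB_J .
\label{eq:ends}
\end{equation}

Put $j_0=J/2+3$ and $\ell_0=-L/8$. For integers $j\in[j_0,J]$ and
$\ell\in\{\ell_0,\ell_0+1,\dots\}$, define
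\[
g(j,\ell)=\log N(\cB_j+[-2^\ell,2^\ell]),\qquad g_0=g(j_0,\ell_0).
\]
By the first part of (\ref{eq:ends}), $g(j,\ell)\le L$ always, and
$g(j,\ell)=0$ for $\ell\ge L/8$. By the second part,
$g_0\ge\log N(\cB_{J/2+2})\ge J/2$. With (\ref{eq:doubling}) this gives
$g(j,\ell)\le\log N(\cB_J)\le2^{d+1}g_0$.

From now on, fix $(j,\ell)$ that maximizes
\[
g(j,\ell)\,2^{4\ell/L-8(d+2)j/J},
\]
and write $g=g(j,\ell)$ and $\eta=g/J$. The maximum is positive, so
$\ell-\ell_0<L/4$. Comparison with $(j_0,\ell_0)$ gives
$2g\cdot2^{-8(d+2)(j-j_0)/J}\ge g_0$. Hence $\eta\ge1/4$ and $j\le j_0+J/8$.

Let $b_*=4+\lceil\log K\rceil+\lceil\log B_0\rceil$. Since $J$ is large,
$j+b_*+2\le J$. For integers $0\le b\le b_*+2$ and $i\ge0$, maximality gives
$g(j+b,\ell+i)\le(1+C/J)\,g\,2^{-4i/L}$. If $i\le L/4$, then
$2^{-4i/L}\le1-2i/L$. If $i\ge L/4$, then $g(j+b,\ell+i)=0$. In both cases
\begin{equation}
g(j+b,\ell+i)\le g\,[1-2i/L]^++C\eta . \label{eq:profile}
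\end{equation}

For $0\le b\le b_*+2$ define
\[
\cE_b=2^{-\ell}\cB_{j+b}+[-2^{-b},2^{-b}].
\]
Then $\cE_{b+1}^{[2]}\subset\cE_b$ and
$\lambda_i\cE_{b+\lceil\log B_0\rceil}\subset\cE_b$. We have
$\log N(\cE_0)=g$, and by (\ref{eq:profile}),
\begin{equation}
\log N(\cE_b)\le b+g(j+b,\ell)\le g+C\eta . \label{eq:Nb}
\end{equation}
Since $\cE_2^{[3]}\subset\cE_0$, (\ref{eq:c1}) and (\ref{eq:profile}) give
\begin{equation}
2^{-i}\,\big|\cE_2\cap[-2^i,2^i]\big|\le4\cdot2^{g(j+2,\ell+i)-g}\le2^{-g\min(2i/L,\,1)+C\eta}.
\label{eq:local}
\end{equation}

\emph{Step 5: random dilates.} Let $m=\lceil L/g\rceil$ and $L'=mg$. As
$g\le L$, we have $L\le L'\le2L$ and $m\eta=L'/J\le C\Delta$. Let
$\theta_1,\dots,\theta_m$ be independent and uniform on $(0,1]$, and put
\[
\cA_b=\{u\in\R:\ \theta_1u,\dots,\theta_mu\in\cE_b\}.
\]
These sets satisfy the same two inclusions as the $\cE_b$, and
$[-2^{-b},2^{-b}]\subset\cA_b$. If $i\ge1$ and $2^{i-1}<|u|\le2^i$, then
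(\ref{eq:local}) and independence give
\[
\Pr\{u\in\cA_2\}\le2^{-L'\min(2i/L,\,1)+Cm\eta}\le2^{C\Delta}\big(2^{-2i}+2^{-L'}\big).
\]
Integrate over $|u|\le2^{L'+1}$. The sum of $2^i(2^{-2i}+2^{-L'})$ over
$1\le i\le L'+2$ is bounded by an absolute constant. So we can fix the
$\theta$'s such that
\begin{equation}
\big|\cA_2\cap[-2^{L'+1},2^{L'+1}]\big|\le2^{C\Delta}. \label{eq:thin}
\end{equation}

\emph{Step 6: the set $\cA$.} First we show that $\cA_4$ is
$(2^{L'},C\Delta)$-sparse. Suppose that its intersection with an interval of
length $2^{L'}$ meets $l$ cells. Then this intersection contains at least $l/2$
points at mutual distance at least $1$. Subtract one of these points from all
of them and add $[-\frac18,\frac18]$. The result is a subset of
$\cA_2\cap[-2^{L'+1},2^{L'+1}]$ of measure at least $l/8$. By (\ref{eq:thin}),
$l\le2^{C\Delta}$.

Next, (\ref{eq:c3}) and (\ref{eq:Nb}) give
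\[
N(\cA_{b_*+1})\le N(\cE_{b_*+2})^m\le2^{L'+C\Delta}.
\]
Apply (\ref{eq:c2}) to $\cA_{b_*+1}$ and $I=[-2^{L'-2},2^{L'-2}]$, and use
(\ref{eq:thin}). We obtain
\[
N\big(\cA_{b_*}+[-2^{L'-1},2^{L'-1}]\big)\le2^{C\Delta}.
\]
So there is a symmetric set $F$ of at most $2^{C\Delta}$ points such that
$\cA'=F+\cA_{b_*}$ is $2^{L'}$-dense. The set $\cA'$ is closed and symmetric.

By the choice of $b_*$, every sum $\sum_{k=1}^Kt_ka_k$ with $a_k\in\cA_{b_*}$
and $t_k\in\{0,1,\lambda_1,\dots,\lambda_d\}$ lies in $\cA_4$. The
corresponding sums with $a_k\in\cA'$ therefore lie in at most
$((d+2)\#F)^K\le2^{C\Delta}$ translates of $\cA_4$. They form a
$(2^{L'},C\Delta)$-sparse set.

Finally, put $\cA=2^{L-L'}\cA'$. This contraction maps intervals of length
$2^{L'}$ onto intervals of length $2^L$, and it maps each cell into at most two
cells. Hence $\cA$ is $2^L$-dense and $\cD$ is $(2^L,C\Delta)$-sparse. This
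proves the lemma.

\begin{thebibliography}{99}

\bibitem{Costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf.
Theory}, vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{ESZ} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice
strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~11, pp.~3820--3833, 2005.

\bibitem{PZEK} T.~Philosof, R.~Zamir, U.~Erez, and A.~J. Khisti, ``Lattice
strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~8, pp.~5006--5035, 2011.

\bibitem{Wang} I.-H. Wang, ``Distributed interference cancellation in multiple
access channels,'' arXiv:1011.3588.

\bibitem{KKE} A.~Khina, Y.~Kochman, and U.~Erez, ``The dirty MIMO
multiple-access channel,'' arXiv:1510.08018.

\bibitem{ETW} R.~H. Etkin, D.~N.~C. Tse, and H.~Wang, ``Gaussian interference
channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
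no.~12, pp.~5534--5562, 2008.

\bibitem{ZLC} L.~Zhang, T.~Liu, and S.~Cui, ``Symmetric Gaussian interference
channel with state information,'' in \emph{Proc. 49th Allerton Conf.}, 2011,
pp.~832--838.

\bibitem{GB} S.~Ghasemi-Goojani and H.~Behroozi, ``On the achievable
rate-regions for state-dependent Gaussian interference channel,'' arXiv
preprint, Jan. 2013.

\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and
degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans.
Inf. Theory}, vol.~54, no.~8, pp.~3425--3441, 2008.

\bibitem{MOMK} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K.
Khandani, ``Real interference alignment: Exploiting the potential of single
antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8,
pp.~4799--4810, 2014.

\bibitem{EO} R.~H. Etkin and E.~Ordentlich, ``The degrees-of-freedom of the
$K$-user Gaussian interference channel is discontinuous at rational channel
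coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11,
pp.~4932--4946, 2009.

\bibitem{NM} U.~Niesen and M.~A. Maddah-Ali, ``Interference alignment: From
degrees of freedom to constant-gap capacity approximations,'' \emph{IEEE Trans.
Inf. Theory}, vol.~59, no.~8, pp.~4855--4888, 2013.

\bibitem{KL} S.~Konyagin and I.~{\L}aba, ``Distance sets of well-distributed
planar sets for polygonal norms,'' \emph{Israel J. Math.}, vol.~152,
pp.~157--179, 2006.

\bibitem{CL} D.~Conlon and J.~Lim, ``Sums of transcendental dilates,''
arXiv:2212.10128.

\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a
conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, no.~2, pp.~515--549,
2025.

\bibitem{Rag} R.~Raghavan, ``Improved bounds for the Freiman--Ruzsa theorem,''
arXiv:2512.11217.

\bibitem{Meyer} Y.~Meyer, \emph{Algebraic Numbers and Harmonic Analysis}.
Amsterdam: North-Holland, 1972.

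\bibitem{Mahler} K.~Mahler, ``On the order function of a transcendental
number,'' \emph{Acta Arith.}, vol.~18, pp.~63--76, 1971.

\bibitem{KM} I.~Kontoyiannis and M.~Madiman, ``Sumset and inverse sumset
inequalities for differential entropy and mutual information,'' \emph{IEEE
Trans. Inf. Theory}, vol.~60, no.~8, pp.~4503--4514, 2014.

\bibitem{Nes} Yu.~V. Nesterenko, ``Order function for almost all numbers,''
\emph{Mat. Zametki}, vol.~15, no.~3, pp.~405--414, 1974.

\bibitem{Mik} S.~V. Mikhailov, ``Transcendence type for almost all points in
real $m$-dimensional space,'' \emph{Sb. Math.}, vol.~198, no.~10,
pp.~1443--1463, 2007.

\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge:
Cambridge Univ. Press, 2006.

\bibitem{Mont} H.~L. Montgomery, \emph{Ten Lectures on the Interface Between
Analytic Number Theory and Harmonic Analysis}. Providence, RI: Amer. Math.
Soc., 1994.

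\end{thebibliography}

\end{document}
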